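# Optimal bound on the fractal dimensions of inhomogeneous chains with on-site disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ground state of the tridiagonal β ensemble has been found to have one third of the fractal dimension of the bulk states. We determine how far the eigenstates of any other inhomogeneous chain can spread. We allow arbitrary nearest-neighbor hoppings bounded by $t\ge1$ and an arbitrary deterministic potential. The on-site disorder is independent, with unit variance, bounded density and bounded fourth moment. We prove that, with high probability, the $k$th eigenstate on $N$ sites has inverse participation ratio at least $1/\min\{N,(kt)^{2/3},t^2\}$, up to a logarithm. This follows from a trade-off between the nodes of an eigenstate and its decay rate, which holds in every background with the constant of Thouless's weak-disorder formula. The exponents and the constant are optimal. In particular, the β ensemble with $\beta=\ln^4N$ attains the bound, up to logarithms, at every prescribed level from the ground state to the band center.

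## I. Introduction

Tridiagonal Hamiltonians with site-dependent hopping arise whenever a quantum system is written in a Krylov basis. Their simplest random model is the β ensemble of Dumitriu and Edelman [1]. For $\beta=N^{-\gamma}$ with $0<\gamma<1$, its typical bulk states have been found to have fractal dimension $1-\gamma$ [2]. Das, Ghosh and Khaymovich [3] obtained $(1-\gamma)/3$ for the ground state, from numerics and a local mapping to the Anderson model, and $1/3$ for $\gamma\le0$. They stress that inhomogeneity can itself change the phase of a chain. It is therefore natural to ask whether a better designed profile could produce a more extended ground state.

For a homogeneous chain with hopping $t$ and unit disorder, the localization length scales as $t^2$ inside the band [4,5] and as $t^{2/3}$ at its edge [6]. The edge scaling has been proved for fixed periodic backgrounds [7]. For the β ensemble, the edge states are understood when $N\to\infty$ at fixed β [8], and when $\beta\to0$ afterwards [9]. These analyses depend on the particular background.

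The Kunz–Souillard method does allow general background potentials [10,11]. At weak disorder it gives a length $O(t^2)$, with no improvement near the spectral edge. For the ground state this exponent is three times larger than the one seen in [3]. We know of no earlier bound, uniform in the background, that has the edge exponent, the dependence on the level, or the optimal constant.

In this work we prove a bound with all three properties. We weight the Kunz–Souillard transfer operator by the number of nodes, and reduce its decay to a sharp area inequality for measures on the projective line.

Several ingredients have precedents. Shubin, Vakilian and Wolff [12] studied localization through representations of $SL(2,\mathbb R)$. Fisher information was used to bound Lyapunov exponents in [13], and drift-independent bounds certified by test functions appear in [14]. Our test functions come from the Donsker–Varadhan formula [15]. The result can be seen as a disordered counterpart of the Deift–Simon inequality [16], in which the free chain is extremal at a given integrated density of states.

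Section II defines the model. Section III states the bound and derives it from two lemmas, which are proved in the appendices. Section IV gives chains that attain it, and Sec. V concludes.

## II. Model

### A. Model description

We consider symmetric $N\times N$ matrices, $N\ge2$, with non-zero elements

$$H_{n,n}=U_n+V_n,\qquad H_{n,n+1}=-y_n,\qquad 0<y_n\le t,\quad t\ge1. \tag{1}$$

The *background* $(U_n,y_n)$ is deterministic and otherwise arbitrary. It may depend on $N$ and $t$. Throughout, the $V_n$ are independent and satisfy

$$\mathbb EV_n=0,\qquad \mathbb EV_n^2=1,\qquad \mathbb EV_n^4\le M,\qquad V_n\text{ has a density}\le M. \tag{2}$$

Constants $c,C>0$ may depend on $M$ and on fixed accuracy parameters, but never on $N$, $t$ or the background.

Let $E_1<\dots<E_N$ be the energies and $\Psi_k$ the normalized eigenstates. The localization center $m_k$ is a site where $|\Psi_k|$ is largest. A *node* of a sequence $u$ is a bond with $u_iu_{i+1}<0$. By Sturm's theorem, $\Psi_k$ has at most $k-1$ nodes. The inverse participation ratio (IPR) and the finite-size fractal dimension are

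$$I_2(\Psi)=\sum_n|\Psi(n)|^4,\qquad D_2(\Psi)=-\frac{\ln I_2(\Psi)}{\ln N}.$$

The sign of the hopping is removed by $\Psi(n)\to(-1)^n\Psi(n)$. Applying our results to $-H$ therefore covers levels counted from the anti-ground state.

The β ensemble has $U_n=0$, standard Gaussian $V_n$, and independent hoppings $\sqrt2\,y_n\sim\chi_{n\beta}$. Conditionally on the hoppings it is of the form (1). If $N\beta/\ln N\to\infty$, a Chernoff bound allows $t=\sqrt{N\beta}$ with probability tending to one.

### B. Length scales of the homogeneous chain

For $U_n=0$ and $y_n=t$, a wave of energy $-2t\cos\pi\nu$ has $\nu$ nodes per site. Thouless's formula gives its inverse localization length at large $t$:

$$\xi^{-1}\simeq\frac1{8t^2\sin^2\pi\nu}\simeq\frac1{8\pi^2t^2\nu^2}\qquad(\nu\ll1). \tag{3}$$

It crosses over to the edge scaling at $\nu\sim t^{-2/3}$. Heuristically, a state with $k$ nodes within one localization length has $\nu\sim k/\xi$, and hence $\xi\sim(kt)^{2/3}$. We now show that no background beats these scales.

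## III. Eigenstates in an arbitrary background

We state the results in Subsecs. A and B and prove them in Subsec. C.

### A. Decay rate and nodes

**Theorem 1.** *Assume (1) and (2). For every $\eta\in(0,1)$ there is $C=C(\eta,M)$ such that, with probability at least $1-1/N$, all levels $k$ and all sites $n\ne m_k$ satisfy*

$$|\Psi_k(n)|\le(Nt)^C\exp\Big(-\frac{(1-\eta)L}{8\pi^2t^2\nu^2}\Big),\qquad \nu=\max\Big\{\frac KL,\;Ct^{-2/3}\Big\}. \tag{4}$$

*Here $L=|n-m_k|$, and $K$ is the number of nodes of $\Psi_k$ between $n$ and $m_k$.*

Thus the last expression in (3), cut off at the edge scale, bounds the decay rate from below in every background. There is also a version at fixed energy.

**Theorem 2.** *Take a half-infinite chain satisfying (1) and (2), and fix $E$. Let $u$ solve the eigenvalue recursion with $u_0=0$, $u_1=1$. Almost surely, if the Lyapunov exponent $\xi^{-1}=\lim m^{-1}\ln(|u_{m-1}|+|u_m|)$ and the density $\mathcal N$ of nodes of $u$ exist, then*

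$$\xi^{-1}\ge\frac{1-\eta}{8\pi^2t^2\max\{\mathcal N,\,Ct^{-2/3}\}^2},$$

*with $\eta$ and $C$ as in Theorem 1.*

By Sturm's theorem, $\mathcal N$ is the integrated density of states at $E$.

### B. Fractal dimensions

**Corollary 3.** *Assume (1) and (2). With probability at least $1-1/N$, every level satisfies*

$$I_2(\Psi_k)\ge\frac c{\ell_k\ln(Nt)},\qquad \ell_k=\min\{N,\,(kt)^{2/3},\,t^2\}. \tag{5}$$

*In particular, for $t=N^{\tau+o(1)}$ and $k=N^{\kappa+o(1)}$,*

$$D_2(\Psi_k)\le\min\{1,\ \tfrac23(\tau+\kappa),\ 2\tau\}+o(1). \tag{6}$$

*Proof.* Put $\ell=\min\{(kt)^{2/3},t^2\}\ge t^{2/3}$ and take $\eta=1/2$. Since $K\le\min\{k,L\}$, the exponent in (4) is at most $-cL/\ell$ when $L\ge\ell$. Half the weight of $\Psi_k$ therefore lies on at most $C\ell_k\ln(Nt)$ sites. The Cauchy–Schwarz inequality gives (5). ∎

The β ensemble with $\gamma<1$ has $\tau=(1-\gamma)/2$. Equation (6) then gives $(1-\gamma)/3$ for the ground state and $1-\gamma$ for all states. The values found in [2,3] are thus upper bounds for every chain with the same maximal hopping.

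### C. Analytical consideration

#### 1. The node-weighted transfer operator

Fix $E$, set $y_0=y_N=t$, and consider the recursion

$$y_iu_{i+1}+y_{i-1}u_{i-1}=(U_i+V_i-E)u_i. \tag{7}$$

Write $v\wedge v'=\det(v,v')$. Let $v_i\in\mathbb R^2$ solve (7) with $V=0$, with constant Wronskian $y_i\,v_i\wedge v_{i+1}=1$. Choose polar angles $\alpha_i$ of $v_i$ with $0<\alpha_{i+1}-\alpha_i<\pi$. Replacing $v_i$ by $gv_i$, with $g\in SL(2,\mathbb R)$, is called a *change of frame*.

For a solution $u$ of (7), define $x_i\in\mathbb R^2$ by $u_i=x_i\wedge v_i$ and $u_{i+1}=x_i\wedge v_{i+1}$. Then (7) becomes a sequence of shears:

$$x_i=(1+V_iA_{v_i})x_{i-1},\qquad A_vx=(x\wedge v)v. \tag{8}$$

Let $\mathbb P=\mathbb R/\pi\mathbb Z$ be the set of directions and $e_\phi=(\cos\phi,\sin\phi)$. A matrix $G\in SL(2,\mathbb R)$ acts on $\mathbb P$ with derivative $|Ge_\phi|^{-2}$. Fix $\theta\in(0,1/2]$ and put $p=1/(1-\theta)$. Then

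$$(\Pi(G)f)(G\phi)=|Ge_\phi|^{2/p}f(\phi)$$

defines a representation by isometries of $L^p(\mathbb P)$.

For an interval $I$ of sites, let $G_I$ be the ordered product of its shears. Let $K_I(\phi)$ count the nodes on the bonds $(i,i+1)$, $i\in I$, when the incoming vector is $e_\phi$. For $s>0$ define

$$T_If=\mathbb E\,\Pi(G_I)\big(e^{-sK_I}f\big).$$

These operators are positivity-preserving contractions of $L^p$. By independence, $T_{I\cup I'}=T_{I'}T_I$ when $I'$ immediately follows $I$. A change of frame conjugates them by an isometry.

**Proposition 4.** *Put $\omega=\theta(1-\theta)/4$ and*

$$\lambda=\min_{q>0}\Big(\frac{\omega}{t^2q^2}+\frac{sq}\pi\Big)=3\Big(\frac{\omega s^2}{4\pi^2t^2}\Big)^{1/3}. \tag{9}$$

*For every $\eta\in(0,1)$ there is $s_0=s_0(\eta,\theta,M)\in(0,1]$ such that, for $0<s\le s_0$ and all $E$, $I$ and backgrounds,*

$$\|T_I\|_{p\to p}\le3e^{-(1-\eta)\lambda|I|}.$$

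#### 2. Two lemmas

The shear generated by $A_v$ moves the direction $\phi$ with velocity $a_v(\phi)=(e_\phi\wedge v)^2$. For a probability measure $\mu$ and a smooth function $b$ on $\mathbb P$, put

$$J_\mu(v,b)=\int(a_vb'-b^2)\,d\mu.$$

Call $\mu$ *balanced* if $\int e^{2i\phi}d\mu=0$. Every probability measure without atoms has a balanced image under some $g\in SL(2,\mathbb R)$. This is the existence of the conformal barycenter [17].

**Lemma 5 (area inequality).** *For every $\eta\in(0,1)$ there are a finite set $\mathcal B$ of smooth functions and a finite set of norms on $\mathbb R^2$ with the following properties. Each norm has a unit ball of area at most $\pi$. For each balanced $\mu$, one of these norms satisfies*

$$\max_{b\in\mathcal B}J_\mu(v,b)\ge\frac{1-\eta}8\,\|v\|_*^4\qquad\text{for all }|v|=1.$$

**Lemma 6 (one block).** *Fix $\theta$ and a finite set $\mathcal B$ of smooth functions, and let $\varepsilon$ be small enough. Take finitely many unit vectors $\hat v_i$, functions $b_i\in\mathcal B$, and independent centered variables $\zeta_i$ with $\sum_i(\mathbb E\zeta_i^4)^{1/2}\le\varepsilon$. Let $G_j$ be the ordered partial products of $1+\zeta_iA_{\hat v_i}$, and $G$ the full product.*

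*Let $w:\mathbb P\to[0,1]$ be random and let $0\le\sigma\le\varepsilon$. Suppose that $w\le e^{-\sigma}$ almost everywhere on the event $\mathcal G=\{\max_j\|G_j-1\|\le1/2\}$. If $f\ge0$ and $\mu=f^pd\phi$ is a probability measure, then*

$$\|\mathbb E\,\Pi(G)(wf)\|_p\le1-\sigma-8\omega\sum_i\mathbb E\zeta_i^2\,J_\mu(\hat v_i,b_i)+C\varepsilon^{3/2},$$

*where $C$ depends only on $\theta$ and $\mathcal B$.*

These lemmas are proved in Appendices A and B.

#### 3. Proof of Proposition 4

We take $\eta<1/4$ and prove the claim with $4\eta$ in place of $\eta$, by induction on $|I|$. We choose a small $\varepsilon$ first and a much smaller $s_0$ afterwards. Note that $\lambda\le s^{2/3}$.

It suffices to treat $f\ge0$ with $\|f\|_p=1$. Choose a frame in which $\mu=f^pd\phi$ is balanced. Lemma 5 provides a norm $\|\cdot\|_*$ and a function $b_i$ for each $\hat v_i=v_i/|v_i|$. Let $i_0$ be the first site of $I$.

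*Length of a stretch.* Let $q_i$ be twice the area of the sector of the unit ball between $v_i$ and $v_{i+1}$. By convexity, this sector contains the triangle spanned by its two bounding radii. Hence

$$1/t\le v_i\wedge v_{i+1}\le q_i\|v_i\|_*\|v_{i+1}\|_*.$$

It follows from (9) that

$$\frac\omega2\big(\|v_i\|_*^4+\|v_{i+1}\|_*^4\big)+\frac{sq_i}\pi\ge\lambda.$$

Each half-turn contributes at most $\pi$ to $\sum q_i$. Summing over bonds gives

$$\lambda(j-i_0)\le\omega\sum_{i=i_0}^j\|v_i\|_*^4+\frac s\pi(\alpha_j-\alpha_{i_0})+s. \tag{10}$$

*Choice of the block.* Let $i_1$ be the first $j\in I$ with

$$\sum_{i=i_0}^j|v_i|^4+s(\alpha_j-\alpha_{i_0})\ge\varepsilon. \tag{11}$$

If there is none, then (10) gives $\lambda|I|\le C\varepsilon+s+\lambda\le1$, and the claim follows from $\|T_I\|\le1$. Otherwise put $\Theta=\alpha_{i_1}-\alpha_{i_0}$, so that $s\Theta\le\varepsilon+\pi s$. Set $\zeta_i=V_i|v_i|^2$ for $i_0\le i<i_1$. Do the same at $i_1$ if $|v_{i_1}|^4\le\varepsilon$.

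If $|v_{i_1}|^4>\varepsilon$, divide $\mathbb R$ into cells of length $h=\sqrt\varepsilon/|v_{i_1}|^2<1$. Let $\bar V$ be the conditional mean of $V_{i_1}$ given its cell, and set $\zeta_{i_1}=(V_{i_1}-\bar V)|v_{i_1}|^2$. Then $|\zeta_{i_1}|\le\sqrt\varepsilon$, and since $A_v^2=0$,

$$1+V_{i_1}A_{v_{i_1}}=(1+\bar VA_{v_{i_1}})(1+\zeta_{i_1}A_{\hat v_{i_1}}).$$

Given the cell, the left factor acts as a fixed isometry.

On a cell of probability $P$, the conditional density is at most $M/P$, so the conditional variance is at least $P^2/(12M^2)$. At most $6/h$ cells meet $[-2,2]$, and they carry probability at least $3/4$. Thus $\sum P^3\ge ch^2$, which gives $\mathbb E\zeta_{i_1}^2\ge c\varepsilon$.

In both cases (11) implies

$$\Gamma:=\frac{s\Theta}\pi+\omega\sum_{i=i_0}^{i_1}\mathbb E\zeta_i^2\,\|\hat v_i\|_*^4\ge c_1\varepsilon,$$

with $c_1$ independent of $\varepsilon$. Equation (10) with $j=i_1-1$ gives

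$$\lambda(i_1-i_0+1)\le\Gamma+s+2\lambda, \tag{12}$$

which also holds trivially if $i_1=i_0$.

*Nodes in the block.* For almost every incoming direction, no $u_i$ vanishes. Follow the angle $\phi_i$ of $x_i$ continuously along the segments $[x_{i-1},x_i]$. On such a segment $x\wedge v_i$ is constant, so

$$\lfloor(\alpha_i-\phi_{i-1})/\pi\rfloor=\lfloor(\alpha_i-\phi_i)/\pi\rfloor.$$

From $i$ to $i+1$ this integer increases by one at a node and is otherwise unchanged.

On $\mathcal G$, the angles up to $\phi_{i_1-1}$ stay within $\pi/6$ of the incoming angle. The block therefore contains at least $\Theta/\pi-2$ nodes. We may take $w=e^{-sK_{[i_0,i_1]}}$ and $\sigma=s(\Theta/\pi-2)_+\le\varepsilon$.

*Loss in the block.* Apply Lemma 6 with $2\sqrt M\varepsilon$ in place of $\varepsilon$. If cells were used, apply it conditionally on the cell and average by Minkowski's inequality. We obtain

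$$\|T_{[i_0,i_1]}f\|_p\le1-(1-\eta)\Gamma+2s+C\varepsilon^{3/2}.$$

Choose $\varepsilon$ so that $C\varepsilon^{3/2}\le\eta c_1\varepsilon$, and then $s_0$ so that $2s+2\lambda\le\eta c_1\varepsilon$. By (12),

$$\|T_{[i_0,i_1]}f\|_p\le e^{-(1-3\eta)\Gamma}\le e^{-(1-4\eta)\lambda(i_1-i_0+1)}.$$

The induction hypothesis, applied to the rest of $I$, completes the proof. ∎

#### 4. Proof of Theorems 1 and 2

Take $\theta=\eta\le1/2$. Let $u$ solve (7) with $u_0=0$, $u_1=1$. For $n<m$, put $L=m-n$, let $K$ count the nodes of $u$ between $n$ and $m$, and define

$$F(E)=e^{-sK}\Big(\frac{|u_n|}{|u_{m-1}|+|u_m|}\Big)^{2\theta}.$$

This depends only on $V_1,\dots,V_{m-1}$. We claim that

$$\mathbb EF(E)\le9(2Mt)^\theta e^{-(1-\eta)\lambda L}. \tag{13}$$

The ratio $z=y_nu_{n+1}/u_n$ equals $V_n$ plus an independent variable, so it has a density $\rho\le M$. As a function of the direction of $x_n$, it satisfies $|z'|=|x_n|^2/u_n^2$. Likewise $\tilde z=y_{m-1}u_{m-1}/u_m$ is a function of the direction of $x_{m-1}$, with $|\tilde z'|=|x_{m-1}|^2/u_m^2$. Define

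$$f=\rho(z)|z'|^{1-\theta},\qquad \tilde f=|\tilde z'|^\theta\big(1+|\tilde z|/y_{m-1}\big)^{-2\theta}.$$

Changing variables gives $\|f\|_p\le M^\theta$ and $\|\tilde f\|_{1/\theta}\le(2t)^\theta$. For $I=[n+1,m-1]$,

$$\mathbb EF\le\mathbb E\int f(\phi)\,e^{-sK_I(\phi)}|G_Ie_\phi|^{-2\theta}\tilde f(G_I\phi)\,d\phi=\int(T_If)\,\tilde f\,d\phi.$$

Hölder's inequality, Proposition 4 and $\lambda\le1$ prove (13).

For $\nu\ge Ct^{-2/3}$ with $C$ large, the choice $s=2(1-\eta)^3\omega/(\pi^2t^2\nu^3)$ satisfies $s\le s_0$. Substituting it in (9) gives

$$\frac{(1-\eta)\lambda-s\nu}{2\theta}=\frac{(1-\eta)^4}{8\pi^2t^2\nu^2}. \tag{14}$$

For Theorem 2, take $n=1$ in (13). Markov's inequality and the Borel–Cantelli lemma give $2\theta\xi^{-1}\ge(1-\eta)\lambda-s\mathcal N$ almost surely for all rational $s\le s_0$. By continuity this holds for all $s\le s_0$. Now use (14) and rename $\eta$.

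For Theorem 1 we use spectral averaging [18]. If all other entries of $H$ are fixed and $\Phi\ge0$, then

$$\int dV_m\sum_k\Psi_k(m)^2\,\Phi(E_k)=\int\Phi(E)\,dE.$$

Put $R=2t+2N$. Together with (13), this yields

$$\mathbb E\sum_{k:\,|E_k-U_m|\le R}\Psi_k(m)^2F(E_k)\le18MR(2Mt)^\theta e^{-(1-\eta)\lambda L}. \tag{15}$$

Reflecting the chain gives the analogous bound for $n>m$.

For each pair $(n,m)$ and each integer $0\le K_0\le L$, choose $s$ as above with $\nu=\max\{K_0/L,Ct^{-2/3}\}$. There are at most $N^3$ such triples. By Markov's and Chebyshev's inequalities, with probability at least $1-1/N$, none of the sums in (15) exceeds $2N^4$ times its bound, and $\max_i|V_i|\le2N$.

On this event take $m=m_k$. Then $\Psi_k(m)^2\ge1/N$, and the eigenvalue equation at $m$ gives $|E_k-U_m|\le R$. Choosing $K_0=K$, we get

$$|\Psi_k(n)|^{2\theta}\le(Nt)^Ce^{sK-(1-\eta)\lambda L}.$$

Since $K\le\nu L$, Eq. (14) proves (4) after renaming $\eta$. ∎

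## IV. Chains that attain the bound

**Theorem 7.** *Each of the following holds with probability tending to one as $N\to\infty$.*

*(a) Assume (2), and let $t=N^\tau$ with $\tau>0$. For any sequence $k=k_N\le N/2$ there are potentials $U$ such that the chain with $y_n=t$ has $I_2(\Psi_k)\le C\ln^6N/\ell_k$.*

*(b) In the β ensemble with $\beta/\ln^3N\to\infty$, any given sequence $k=k_N\le N/2$ has $I_2(\Psi_k)\le C\ln^3N/(k^2N)^{1/3}$.*

*(c) Let the $V_n$ be identically distributed and satisfy (2). For any $\eta,C>0$ and all large enough fixed $t$, the homogeneous chain violates (4) with $1+\eta$ in place of $1-\eta$.*

Part (a) shows that (6) is optimal for all $\tau>0$ and $0\le\kappa\le1$. Part (c) shows that the constant $8\pi^2$ is optimal. For $\beta=\ln^4N$ we have $\tau=1/2$, so (b) and Corollary 3 give

$$D_2(\Psi_k)\to\frac{1+2\kappa}3\quad\text{in probability},\qquad k=N^{\kappa+o(1)}\le N/2.$$

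This single ensemble is therefore extremal at every level.

### A. A criterion for extended states

**Lemma 8.** *Let $H^0$ be real symmetric, with ordered eigenpairs $(E_j^0,\Psi_j^0)$. Let $W$ be symmetric and tridiagonal, with independent entries on and above the diagonal. Suppose that their variances are at most one and that their squared means sum to at most one. For $\delta>0$ put*

$$S=\sum_j\frac{\|\Psi_j^0\|_4^2}{\max\{|E_j^0-E_k^0|,\delta\}}.$$

*With probability at least $1-CS$, the $k$th eigenstate $\Psi$ of $H^0+W$ has $I_2(\Psi)\le4\delta^2S^2$.*

*Proof.* Shift the energy so that $E_k^0=0$. Let $D=\max\{|H^0|,\delta\}$, as a function of $H^0$, and $g_n=(D^{-1})_{nn}$. The triangle inequality gives $\|g\|_2\le S$.

Multiplying the matrix unit at position $(n,n')$ by $D^{-1/2}$ on both sides gives Hilbert–Schmidt norm $\sqrt{g_ng_{n'}}$. Using independence for the centered part of $W$, and Cauchy–Schwarz for its mean, we find $\mathbb E\|D^{-1/2}WD^{-1/2}\|\le CS$. This norm is therefore at most $1/10$ with probability at least $1-CS$.

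On that event $H^0-D/10\le H^0+W\le H^0+D/10$. The functions $x\pm\max\{|x|,\delta\}/10$ are increasing, so the min–max principle gives $|E_k|\le\delta/10$. From $H^0\Psi=(E_k-W)\Psi$ we obtain $\|D^{-1/2}H^0\Psi\|\le\frac15\|D^{1/2}\Psi\|$.

Since $D\le(H^0)^2D^{-1}+\delta$, it follows that $\|D^{1/2}\Psi\|^2\le2\delta$. By Cauchy–Schwarz, $\Psi(n)^2\le2\delta g_n$. Squaring and summing proves the lemma. ∎

### B. Square wells

To prove (a), put $\ell=\lfloor\ell_k/\ln^4N\rfloor$ and $k'=\min\{k,\lceil\ell/2\rceil\}$. Take $U_n=0$ on the first $\ell$ sites, $U_n=-U_\infty$ on the next $k-k'$ sites, and $U_n=U_\infty$ on the rest. As $U_\infty\to\infty$, $\Psi_k$ converges up to sign to the $k'$th eigenstate of the isolated $\ell$-site box. Since $U_\infty$ may depend on $N$, it suffices to treat the box.

The clean box has sine eigenstates with $\|\Psi_j^0\|_4^2\le C\ell^{-1/2}$. Its energies $E_j^0=-2t\cos\frac{\pi j}{\ell+1}$ satisfy $|E_j^0-E_{k'}^0|\ge c\,tk'|j-k'|/\ell^2$. With $\delta=tk'/\ell^2$,

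$$S\le\frac{C\ell^{3/2}\ln N}{tk'}\le\frac C{\ln N}.$$

The last step uses $\ell_k\le(kt)^{2/3}$ if $k'=k$, and $\ell_k\le t^2$ otherwise. Lemma 8 gives $I_2\le C\ln^2N/\ell$. ∎

### C. The β ensemble

To prove (b), we compare with the oscillator Hamiltonian used in [3]. Let $H^0$ have zero diagonal and off-diagonal entries $\sqrt{n\beta/2}$, taking the hoppings with positive sign. Since $\mathbb E(\chi_r-\sqrt r)^2\le\operatorname{Var}(\chi_r^2)/r=2$, we have

$$\operatorname{Var}y_n\le1,\qquad 0\le\sqrt{n\beta/2}-\mathbb Ey_n\le\sqrt{2/(n\beta)}.$$

Thus Lemma 8 applies for large $N$.

Let $h_n$ be the normalized Hermite functions and $z_1<\dots<z_N$ the zeros of $h_N$. Then $E_j^0=\sqrt\beta\,z_j$ and $\Psi_j^0(n)\propto h_{n-1}(z_j)$. Put $\Delta_j=N^{-1/6}\min\{j,N+1-j\}^{-1/3}$. We use the classical uniform estimates [19]

$$z_{j+1}-z_j\asymp\Delta_j,\qquad \sum_{n<N}h_n(z_j)^2\asymp\frac1{\Delta_j},\qquad h_n(z)^4\le\frac C{1+|2n-z^2|}.$$

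They imply $\|\Psi_j^0\|_4^2\le C\Delta_j\sqrt{\ln N}$. Take $\delta=\sqrt\beta\,\Delta_k$. Comparing the sum with an integral gives

$$S\le C\sqrt{\frac{\ln N}\beta}\sum_j\frac{\Delta_j}{\max\{|z_j-z_k|,\Delta_k\}}\le C\sqrt{\frac{\ln^3N}\beta}\to0.$$

Lemma 8 yields $I_2(\Psi_k)\le C\Delta_k^2\ln^3N$. ∎

### D. The homogeneous chain

To prove (c), fix an integer $r\ge3$ so large that $q=\pi/r$ satisfies $q^2/\sin^2q<1+\eta/2$. Take $E=-2t\cos q$, for which $v_i=(t\sin q)^{-1/2}e_{iq}$.

We first recall the computation of the Lyapunov exponent [5]. With $\zeta=V_i|v_i|^2$ and $\chi=\alpha_i-\phi_{i-1}$, Eq. (8) gives

$$\ln\frac{|x_i|}{|x_{i-1}|}=\frac\zeta2\sin2\chi+\frac{\zeta^2}8(1-2\cos2\chi+\cos4\chi)+O(|\zeta|^3).$$

The linear term has mean zero. The cosines cancel over $r$ consecutive sites at fixed $\phi$, and $\phi$ moves by $O_r(1/t)$ in mean over these sites. Hence

$$\xi^{-1}=\frac1{8t^2\sin^2q}+O_r(t^{-3}).$$

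Fix $\delta>0$. Choose a block length for which the expected logarithm of the transfer-matrix norm, per site, is less than $\xi^{-1}+\delta$. By dominated convergence, this remains true for the supremum of the norm over a small neighborhood of $E$. The law of large numbers then bounds the transfer matrix across the first $L$ sites by $e^{(\xi^{-1}+2\delta)L}$. With probability tending to one, this holds throughout the neighborhood, for all $L\ge N/3$, and from both ends of the chain.

For large $t$, the energy $E$ lies in the almost sure spectrum $[-2t,2t]+\operatorname{supp}V$, which is the support of the density of states [5]. So the neighborhood contains some $E_k$ with probability tending to one. Let $n$ be the end of the chain farther from $m_k$. Then

$$|\Psi_k(n)|\ge N^{-1/2}e^{-(\xi^{-1}+2\delta)L}. \tag{16}$$

By Sturm's theorem, $K$ is at most the number of eigenvalues below $E_k$ of the $L$ sites at that end. Split the disorder into a part of norm at most $\sqrt t$ and a part of rank at most $L/t+o(L)$. Comparison with the clean chain gives $K/L\le1/r+O_r(t^{-1/2})+o(1)$.

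For large $t$, the strengthened form of (4) would thus force a decay rate of at least $(1+\frac34\eta)/(8t^2q^2)$, which exceeds $\xi^{-1}$. For small $\delta$ and large $N$, this contradicts (16). ∎

## V. Conclusions

Among chains with hopping at most $N^\tau$, $\tau>0$, and disorder satisfying (2), the largest possible fractal dimension of the level $k=N^{\kappa+o(1)}\le N/2$ is

$$\min\{1,\ \tfrac23(\tau+\kappa),\ 2\tau\}.$$

For $\tau\le1/2$, the factor of three observed in [3] is therefore the ratio of the optimal bulk and ground-state dimensions over all backgrounds.

The plateau at $1/3$ found in [3] for $\gamma<0$ belongs to the oscillator profile and can be exceeded. A square well with the same maximal hopping follows $(1-\gamma)/3$ down to $\gamma=-2$. A ground state of dimension one is possible exactly when $\tau\ge3/2$.

We have not optimized the logarithms in (5) or the constant in the edge cutoff of (4). For the β ensemble itself with $0<\gamma<1$, we have proved only the upper bounds on the dimensions.

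## Appendix A: The area inequality

Put $Q_\mu(v)=\sup_bJ_\mu(v,b)$, with the supremum over all smooth $b$. It is homogeneous of degree four in $v$. Since $gA_vg^{-1}=A_{gv}$, it satisfies $Q_{g\mu}(gv)=Q_\mu(v)$ for $g\in SL(2,\mathbb R)$.

**Claim.** *If $\mu$ is not a point mass, there is a norm whose unit ball has area at most $\pi$ and such that $8Q_\mu(v)\ge\|v\|_*^4$ for all $v$.*

The Claim implies Lemma 5 by compactness. Fix a balanced $\mu$, which cannot be a point mass, and take its norm. For each unit $v$, some $b$ satisfies the inequality of Lemma 5 strictly. This condition is open in $(\mu,v)$ for the weak topology. Finitely many functions $b$ therefore serve all unit $v$ on a neighborhood of $\mu$. Finitely many such neighborhoods cover the compact set of balanced measures.

*Proof of the Claim.* First, $Q_\mu(v)>0$ for $v\ne0$. Otherwise $\int a_vb'\,d\mu=0$ for all $b$, so $a_v\mu$ is a multiple of Lebesgue measure. The multiple is zero because $1/a_v$ is not integrable. Then $\mu$ is the point mass at the direction of $v$.

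If $Q_\mu$ is finite on at most one line, take as unit ball an ellipse of area $\pi$ that is sufficiently elongated along that line.

Suppose now that $Q_\mu$ is finite in two directions. Finiteness at $v$ gives

$$\Big|\int a_vb'\,d\mu\Big|\le2Q_\mu(v)^{1/2}\|b\|_{L^2(\mu)}.$$

Thus $(a_v\mu)'=h\mu$ in distributions, for some $h\in L^2(\mu)$. Away from the direction of $v$, the measure $\mu$ therefore has an absolutely continuous density $\rho$ with $\rho'^2/\rho$ locally integrable. Using both directions, we get $\mu=f^2d\phi$ with $f\in H^1(\mathbb P)$.

Integrating by parts and completing the square now gives

$$Q_\mu(v)=\int\big(a_vf'+\tfrac12a_v'f\big)^2d\phi.$$

This is a positive definite quartic form in $v$, hence a product of two positive definite quadratic forms. Diagonalize them simultaneously, and rescale the axes to equalize the coefficients of the two fourth powers. After this change of frame, and a rotation by $\pi/4$ if needed,

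$$8Q_\mu(e_\alpha)=A+B\cos4\alpha,\qquad B\ge0.$$

Changes of frame preserve area, so we may work in this frame, with the transformed $f$.

With $\chi=2(\phi-\alpha)$, one more integration by parts yields

$$8Q_\mu(e_\alpha)=\int\big[(3-4\cos\chi+\cos2\chi)f'^2+(1-4\cos\chi+3\cos2\chi)f^2\big]\,d\phi.$$

Put $X=\|f'\|_2$. Since $|\int f^2e^{4i\phi}d\phi|=\frac12|\int ff'e^{4i\phi}d\phi|\le X/2$, comparing Fourier coefficients in $\alpha$ gives

$$A=1+3X^2,\qquad B\le X^2+\tfrac32X.$$

Consequently

$$A^2-B^2\ge1+\tfrac32X^2+7X^4\ge1,\qquad A-B\ge1-\tfrac32X+2X^2\ge\tfrac{23}{32}.$$

If $B>A/3$, replace $(A,B)$ by $\big(\frac32(A-B),\frac12(A-B)\big)$. This lowers the form by a positive multiple of $1+\cos4\alpha$. The new coefficients satisfy $B=A/3$ and $A^2-B^2\ge2(23/32)^2>1$.

We may thus assume $B\le A/3$ and $A^2-B^2\ge1$. The form is then

$$\|v\|_*^4:=(A-3B)|v|^4+4B\|v\|_{\ell^4}^4,$$

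which is the fourth power of a norm. By Cauchy–Schwarz, its unit ball has area

$$\frac12\int_0^{2\pi}\frac{d\alpha}{\sqrt{A+B\cos4\alpha}}\le\frac\pi{(A^2-B^2)^{1/4}}\le\pi.\qquad∎$$

## Appendix B: Expansion over one block

We prove Lemma 6. Write $A_i=A_{\hat v_i}$ and $a_i=a_{\hat v_i}$. For martingale differences $d_i$ in a finite-dimensional space, Burkholder's inequality gives $\|\sum d_i\|_{L^4}^2\le C\sum\|d_i\|_{L^4}^2$. Apply it to

$$G_j-1=\sum_{i\le j}\zeta_iA_iG_{i-1}.$$

For small $\varepsilon$, induction on $j$ gives $\|G_j-1\|_{L^4}\le C\sqrt\varepsilon$. By Doob's inequality, $\mathcal G^c$ has probability at most $C\varepsilon^2$. Applying Burkholder's inequality to $\sum\zeta_iA_i(G_{i-1}-1)$ also gives $\|G-1-\sum\zeta_iA_i\|_{L^4}\le C\varepsilon$.

Fix $\phi$, and let $\Delta\in(-\pi/2,\pi/2]$ represent $G\phi-\phi$. It differs from $e_\phi\wedge(G-1)e_\phi$ by at most $C\|G-1\|^2$. Hence

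$$\|\Delta\|_{L^4}\le C\sqrt\varepsilon,\qquad\Big\|\Delta-\sum_i\zeta_ia_i(\phi)\Big\|_{L^2}\le C\varepsilon.$$

Define the random function $Z=\frac2p\sum_i\zeta_ib_i$. Grouping the terms with the same $b_i\in\mathcal B$ shows that $\|Z\|_{C^2}$ has $L^4$ norm at most $C\sqrt\varepsilon$. Taylor expansion then gives, uniformly in $\phi$,

$$\mathbb EZ(G\phi)=\frac2p\sum_i\mathbb E\zeta_i^2\,a_ib_i'+O(\varepsilon^{3/2}),\qquad \mathbb EZ(G\phi)^2=\frac4{p^2}\sum_i\mathbb E\zeta_i^2\,b_i^2+O(\varepsilon^{3/2}),$$

where the right sides are evaluated at $\phi$.

Put $Y=\max\{1+Z,1/2\}$. At every fixed point of $\mathbb P$ we have $\mathbb EY\le1+C\mathbb E|Z|^3\le1+C\varepsilon^{3/2}$. For all values of $Z$,

$$Y^{1-p}\le1-(p-1)Z+\tfrac12p(p-1)Z^2+C|Z|^3.$$

Moreover $Y^{1-p}\le2$ and $w^p\le e^{-p\sigma}+\mathbf 1_{\mathcal G^c}$. Combining these estimates,

$$\int\mathbb E\big[w(\phi)^pY(G\phi)^{1-p}\big]d\mu\le1-p\sigma-\frac{2(p-1)}p\sum_i\mathbb E\zeta_i^2\,J_\mu(\hat v_i,b_i)+C\varepsilon^{3/2}. \tag{B1}$$

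Finally let $\Phi=\Pi(G)(wf)$. Hölder's inequality gives, pointwise on $\mathbb P$,

$$(\mathbb E\Phi)^p\le\mathbb E\big[\Phi^pY^{1-p}\big]\,(\mathbb EY)^{p-1}.$$

After the change of variable $\phi\mapsto G\phi$, the integral of $\mathbb E[\Phi^pY^{1-p}]$ is the left side of (B1). So $\|\mathbb E\Phi\|_p^p$ obeys the same bound with a larger $C$. The lemma follows from $x^{1/p}\le1+(x-1)/p$ and $2(p-1)/p^2=8\omega$. ∎
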